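\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Capacity of the Multi-Draw DNA Storage Channel with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-draw DNA storage channel with erasures, $M$ binary strings of length $\beta\log M$ are each read an i.i.d.\ number of times through a binary erasure channel with parameter $p<1$, and the reads are returned unordered.
Levick, Heckel, and Shomorony showed that linear coding schemes achieve its capacity when $\beta>2/(1-p)^2$, using a clustering decoder and a converse of Weinberger and Merhav.
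We give a self-contained proof in which each direction rests on one elementary lemma.
The decoder does no clustering, and the converse is a counting argument.
The proof holds for all $\beta\ge 1/(1-p)^2$ and every distribution of the number of draws, and it gives a strong converse.
A short supplement determines the capacity for the remaining values of $\beta$.
\end{abstract}

\begin{IEEEkeywords}
DNA storage, channel capacity, linear codes, strong converse
\end{IEEEkeywords}

\section{Introduction}

A DNA archive keeps its data on many short molecules mixed in one pool.
When the pool is sequenced, a molecule may be missed or may be read several times, each time with new errors, and nothing records which molecule produced which read.
The multi-draw DNA storage channel models these effects.
Its input consists of $M$ strings of length $L=\beta\log M$.
Each string is drawn $Q$ times, where $\Pr(Q=n)=q_n$, and the decoder receives the noisy copies in random order.

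Levick, Heckel, and Shomorony~\cite{lhs} studied the case where the noise is a binary erasure channel (BEC) with erasure probability $p$.
Their main theorem says that, for $\beta>2/(1-p)^2$, the capacity is
\begin{equation}\label{eq:cap}
C=(1-q_0)\left(E[1-p^Q\mid Q\ge1]-1/\beta\right),
\end{equation}
and that a linear coding scheme achieves it.
Their achievability proof combines a rank estimate, a bound on the number of edges of a consistency graph, and a count of the clusterings and orderings of the reads.
It uses the second moment of $Q$.
Their converse is quoted from Weinberger and Merhav~\cite{wm}, whose upper bound covers general memoryless noise and takes about thirty pages to prove.

In this paper we prove both directions from first principles.
For achievability, the decoder only checks that every read is consistent with some string of a candidate codeword.
We put weights on the reads, and two applications of Markov's inequality show that wrong codewords fail the check.
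For the converse, we bound the likelihood of a codeword in terms of a sample of about $M/L$ of its strings.
There are few such samples, so we can afford to sum over all of them.

The argument proves \eqref{eq:cap} in the larger range $\beta\ge1/(1-p)^2$, with no moment assumption on $Q$.
The same two lemmas give the capacity for every $\beta>0$ (Theorem~\ref{th:all}).
That extension is not needed for the main theorem.

\subsection{Related literature}

The noise-free channel was solved in~\cite{hsrt} by counting multisets.
Single draws were then treated with substitution noise in~\cite{sh} and with erasures in~\cite{shin}.
Multiple draws were treated by Lenz, Siegel, Wachter-Zeh, and Yaakobi~\cite{lenzub,lenzach,lenz} and in~\cite{wm}.
The monograph~\cite{mono} surveys the area and includes the scheme of~\cite{lhs}.

The standard converse for noisy channels originates in~\cite{sh} and is developed in~\cite{lenzub,wm,goyal}.
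It separates strings that are far apart from strings that are close together, and then balances the output entropy against the uncertainty about the permutation.
The resulting bounds are tight when $\beta$ is large enough.

The closest precedent for our converse is the recent work of Liu and Raviv~\cite{lr}, which settles the single-draw channel with binary symmetric noise for every $\beta$.
They approximate the law of one noisy string by a member of a fixed finite family and account for the dependence caused by shuffling.
This handles short strings, and longer strings are split into a prefix and a suffix.
We also use a finite family of approximating laws.
Ours comes from Laplace's add-one rule, and it handles all lengths and all erasure patterns in one step.
The binomial estimate that we need is the one behind the classical risk bound for that rule (see, e.g.,~\cite{mg,louati}).
The quantity that we bound is known in universal coding as the Shtarkov sum~\cite{shtarkov}.

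On the achievability side, the notion of consistency comes from~\cite{shin,lhs}, and the use of a random generator matrix for this channel comes from~\cite{lhs}.
Analyzing a random linear code through the pairwise independence of its codewords is classical~\cite{gallager}.

\section{Main Result}\label{sec:main}

Logarithms are in base $2$, $[n]=\{1,\dots,n\}$, and $a^+=\max(a,0)$.
Fix $p\in[0,1)$, $\beta>0$, and any distribution $(q_n)_{n\ge0}$.
All limits are taken as $M\to\infty$ with $L/\log M\to\beta$.

The input is $\bx=(x_1,\dots,x_M)$ with $x_i\in\{0,1\}^L$.
String $x_i$ produces $N_i$ \emph{reads}, where the $N_i$ are i.i.d.\ with $\Pr(N_i=n)=q_n$.
Each bit of each read is erased independently with probability $p$, and all the reads are shuffled uniformly.
By the \emph{noise} of string $i$ we mean $N_i$ together with the erasure patterns of its reads.

A code of rate $R$ has at least $2^{MLR}$ equally likely messages.
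Error probabilities are averaged over the messages unless stated otherwise.
The capacity is the supremum of the rates at which the error probability can be made to vanish.
Following~\cite{lhs}, a \emph{linear coding scheme} takes its codewords from the range of a binary generator matrix, and a \emph{linear code} is the special case that uses the whole range.
For $n\ge1$, put
\[
f(n)=1-p^n-1/\beta,
\]
so that the right side of \eqref{eq:cap} equals $\sum_{n\ge1}q_nf(n)$.

\begin{theorem}\label{th:main}
If $\beta\ge1/(1-p)^2$, then the BEC multi-draw DNA storage channel has capacity
\[
C=\sum_{n\ge1}q_nf(n).
\]
Linear codes achieve every rate below $C$.
At any rate above $C$, the error probability of every sequence of codes tends to $1$.
\end{theorem}

The assumption on $\beta$ enters in only one way.
The sequence $0,f(1),f(2),\dots$ has increments
\[
1-p-1/\beta,\quad p(1-p),\quad p^2(1-p),\ \dots,
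\]
which are nonnegative and nonincreasing when $\beta\ge1/(1-p)^2$.
Since $f(k)/k$ is the average of the first $k$ increments, in this range we have
\begin{equation}\label{eq:mono}
f(k)/k\ \ge\ f(n)/n\ \ge\ 0\qquad(1\le k\le n).
\end{equation}

Both directions use the law of large numbers in two forms.
For $A\subseteq[N_i]$, let $S_{i,A}\subseteq[L]$ be the set of positions that survive in at least one of the reads of string $i$ indexed by $A$.
Given $N_i=n$ and a nonempty $A\subseteq[n]$, the size $|S_{i,A}|$ is Binomial$(L,1-p^{|A|})$.
Hence
\begin{equation}\label{eq:lln1}
(|S_{i,A}|-\log M)/L\to f(|A|)\quad\text{in probability.}
\end{equation}
Next, let $V_i$ be a function of the noise of string $i$, the same function for every $i$, bounded uniformly in $M$.
If for each $n$ we have $V_i\to v_n$ in probability given $N_i=n$, then
\begin{equation}\label{eq:lln2}
\frac1M\sum_{i=1}^MV_i\to\sum_{n\ge0}q_nv_n\quad\text{in probability.}
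\end{equation}
Indeed, the mean converges by dominated convergence, and the variance is $O(1/M)$.

\section{Achievability via Linear Codes}\label{sec:ach}

Fix $R>0$ and let $B=\lceil MLR\rceil$.
Choose $\bG$ uniformly among the $ML\times B$ matrices over $\mathbb F_2$.
The message $\bt\in\mathbb F_2^B$ is stored as $\bG\bt$, cut into $M$ strings.

A read is \emph{consistent} with $z\in\{0,1\}^L$ if it agrees with $z$ wherever it is not erased.
A codeword \emph{covers} the output if every read is consistent with at least one of its $M$ strings.
The stored codeword always does so.
The decoder returns the unique nonzero $\bt$ for which $\bG\bt$ covers the output, and it fails if there is no such unique $\bt$.

\subsection{Single-draw case}

This case only serves as motivation.
A read with surviving set $S$ is consistent with some string of an independent uniform codeword with probability at most $M2^{-|S|}$.
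We may therefore regard the read as $|S|-\log M\approx Lf(1)$ bits of evidence against a wrong codeword.
It is not automatic that this evidence adds up, because one string can be consistent with several reads.
With multiple draws this is common among reads of the same origin, so their weights must be reduced.

\subsection{Multi-draw case}

Give each read of string $i$ the weight
\begin{equation}\label{eq:w}
w_i=\left(\min_{\emptyset\ne A\subseteq[N_i]}\frac{|S_{i,A}|-\log M-N_i}{|A|}\right)^{+},
\end{equation}
with $w_i=0$ if $N_i=0$.
The term $N_i$ will pay for a sum over the subsets $A$.
Let $T=\sum_iN_iw_i$ be the total weight.
The weights depend only on the noise, and the decoder does not use them.
The following lemma, proved in Appendix~\ref{app:cover}, shows that they do add up.

\begin{lemma}\label{lm:cover}
Fix the noise.
Let $\bx$ and $\bx'$ be independent and uniform on $\{0,1\}^{ML}$, and let $\bx$ be the channel input.
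With probability at least $1-e/L$ over $\bx$,
\[
\Pr(\bx'\text{ covers the output}\mid\bx)\le L^M2^{-T}.
\]
\end{lemma}

Taking $A=[N_i]$ in \eqref{eq:w} shows that $N_iw_i/L\in[0,1]$.
Given $N_i=n\ge1$, the minimum has a fixed number of terms.
By \eqref{eq:lln1}, $N_iw_i/L$ then converges in probability to
\begin{equation}\label{eq:cn}
c_n=n\min_{1\le k\le n}f(k)^+/k.
\end{equation}
So \eqref{eq:lln2} gives $T/(ML)\to\sum_{n\ge1}q_nc_n$ in probability.

Let $R<R'<\sum_{n\ge1}q_nc_n$.
Two distinct nonzero vectors $\bt,\bt'$ are linearly independent over $\mathbb F_2$, so $\bG\bt$ and $\bG\bt'$ are independent and uniform.
Apply Lemma~\ref{lm:cover} and, conditionally on the noise and on $\bG\bt$, take a union bound over $\bt'$.
The error probability, averaged over $\bG$, is at most
\[
2^{-B}+\Pr(T<MLR')+e/L+2^BL^M2^{-MLR'},
\]
where the first term accounts for the message $\bt=0$.
All four terms tend to $0$, the last because $L^M=2^{o(ML)}$.
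Some $\bG$ performs at least as well as the average.
For large $M$ it has rank $B$, since a nontrivial kernel forces an error probability of at least $1/2$.
This proves the following bound.

\begin{theorem}\label{th:lower}
For every $\beta>0$, linear codes achieve all rates below $\sum_{n\ge1}q_nc_n$.
\end{theorem}

If $\beta\ge1/(1-p)^2$, then $c_n=f(n)$ by \eqref{eq:mono}, which gives the achievability part of Theorem~\ref{th:main}.
Discarding the worse half of the messages costs one bit and leaves a linear coding scheme whose \emph{maximal} error probability vanishes.

\section{Converse via Subsampling}\label{sec:conv}

The noises of the strings are i.i.d., so the channel is unchanged if we apply the $j$th noise to $x_{\pi(j)}$ instead of $x_j$, where $\pi$ is an independent uniform permutation of $[M]$.
As in the genie argument suggested in~\cite{lhs}, we reveal the true clusters.
Precisely, put $S_j=S_{j,[N_j]}$, and give the decoder all the noises together with the restrictions
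\begin{equation}\label{eq:genie}
y_j=x_{\pi(j)}|_{S_j}.
\end{equation}
If $N_j=0$, then $y_j$ is the empty string.
The decoder can rebuild all the reads from this information and shuffle them itself.
It therefore suffices to prove the converse for this decoder.

Fix the noise, and let $W(\by|\bx)$ be the law of $\by=(y_1,\dots,y_M)$, in which only $\pi$ is random.
For each $\by$, the probabilities with which the decoder returns the various messages sum to at most $1$.
Every code of rate $R$ thus satisfies
\begin{equation}\label{eq:pc}
\Pr(\text{correct}\mid\text{noise})\le2^{-MLR}\sum_{\by}\max_{\bx}W(\by|\bx).
\end{equation}
If every $S_j$ equals $[L]$, this sum is the number of multisets of $M$ strings.
The next lemma, proved in Appendix~\ref{app:count}, bounds the sum for arbitrary sets $S_j$.

\begin{lemma}\label{lm:count}
Let $1\le K\le M$ and $S_1,\dots,S_K\subseteq[L]$.
Let $W$ be the channel \eqref{eq:genie} on $K$ input strings, with $\pi$ a uniform permutation of $[K]$.
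Then
\[
\log\sum_{\by}\max_{\bx}W(\by|\bx)\le\sum_{j=1}^K(|S_j|-\log M)^++\Delta,
\]
where $\Delta=M\log(4eL)+L=o(ML)$.
\end{lemma}

Let $U=\sum_{j=1}^M(|S_j|-\log M)^+$.
Each term lies in $[0,L]$, so \eqref{eq:lln1} and \eqref{eq:lln2} give $U/(ML)\to\sum_{n\ge1}q_nf(n)^+$ in probability.
If $R>R'>\sum_{n\ge1}q_nf(n)^+$, then \eqref{eq:pc} and Lemma~\ref{lm:count} with $K=M$ yield
\begin{equation}\label{eq:strong}
\Pr(\text{correct})\le\Pr(U>MLR')+2^{\Delta-ML(R-R')}.
\end{equation}
Both terms tend to $0$, which proves the following bound.

\begin{theorem}\label{th:upper}
For every $\beta>0$ and every rate above $\sum_{n\ge1}q_nf(n)^+$, the error probability of any sequence of codes tends to $1$.
\end{theorem}

If $\beta\ge1/(1-p)^2$, then $f(n)^+=f(n)$ by \eqref{eq:mono}.
This completes the proof of Theorem~\ref{th:main}.

\section{Discussion}

When $\beta<1/(1-p)^2$, the bounds of Theorems~\ref{th:lower} and~\ref{th:upper} can differ.
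The reason is that revealing the clusters may then help the decoder.
In Appendix~\ref{app:all} we reveal only the large clusters and find that the lower bound is always tight.

\begin{theorem}\label{th:all}
For every $p\in[0,1)$, every $\beta>0$, and every distribution $(q_n)$, the BEC multi-draw DNA storage channel has capacity
\[
C=\sum_{n\ge1}q_n\big(\min\{nf(1),f(n)\}\big)^+.
\]
Linear codes achieve all smaller rates, and the error probability tends to $1$ at all larger rates.
\end{theorem}

It follows that $\beta\ge1/(1-p)^2$ is exactly the range in which \eqref{eq:cap} holds for all distributions of $Q$.
Indeed, $f(2)-2f(1)=1/\beta-(1-p)^2$, so \eqref{eq:cap} is too large when $q_2=1$ and $1/(1-p)\le\beta<1/(1-p)^2$.
When $q_1=1$ and $\beta<1/(1-p)$, it is negative.

A lower bound of the form \eqref{eq:cap} is stated in~\cite{wm} for all $\beta>1$, in the closely related model with a fixed total number of draws.
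Such a bound cannot hold in the present model.
For $1<\beta<1/(1-p)$ and a Poisson $Q$ with large mean, \eqref{eq:cap} is positive, whereas Theorem~\ref{th:all} gives capacity zero.
We have not traced the source of this difference, and none of our proofs relies on~\cite{wm}.

Our decoder searches over all messages, so we make no claim about efficient decoding.
Both lemmas are stated and proved for erasures only.
It would be interesting to find equally short arguments for multiple draws with substitution noise.

\appendices

\section{Proof of Lemma~\ref{lm:cover}}\label{app:cover}

For $z\in\{0,1\}^L$, let $A_i(z)\subseteq[N_i]$ index the reads of $x_i$ that are consistent with $z$.
Put
\[
\sigma(z)=\sum_{i=1}^Mw_i|A_i(z)|,\qquad\mu=2^{-L}\sum_z2^{\sigma(z)}.
\]
Thus $\sigma(z)$ is the total weight of the reads consistent with $z$.
If $\bx'$ covers the output, then every read is counted at least once in $\sum_j\sigma(x'_j)$, so this sum is at least $T$.
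The strings $x'_j$ are independent and uniform, so Markov's inequality gives
\[
\Pr(\bx'\text{ covers}\mid\bx)\le2^{-T}E\Big[\prod_{j=1}^M2^{\sigma(x'_j)}\Bigm|\bx\Big]=2^{-T}\mu^M.
\]

It remains to show that $\Pr(\mu>L)\le e/L$.
Fix $z$.
The event $A_i(z)=A$ requires $x_i$ to agree with $z$ on $S_{i,A}$, so it has probability at most $2^{-|S_{i,A}|}$.
If $w_i>0$, then
\[
E\big[2^{w_i|A_i(z)|}\big]\le1+\sum_{\emptyset\ne A\subseteq[N_i]}2^{w_i|A|-|S_{i,A}|}\le1+\frac1M,
\]
because each term of the sum is at most $2^{-N_i}/M$ by \eqref{eq:w}.
If $w_i=0$, the expectation equals $1$.
The $x_i$ are independent, so $E[2^{\sigma(z)}]\le(1+1/M)^M\le e$.
Hence $E[\mu]\le e$, and Markov's inequality finishes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lm:count}}\label{app:count}

Let $m=\lceil M/L\rceil$.
For a list $\bz$ of $m$ strings in $\{0,1\}^L$, let $d_j(\bz,y_j)$ be the number of its entries whose restriction to $S_j$ is $y_j$.

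Fix $\bx$ and $\by$, and let $\theta_j$ be the fraction of indices $i\in[K]$ with $x_i|_{S_j}=y_j$.
A permutation that produces $\by$ has at most $K\theta_j$ choices for $\pi(j)$.
Hence
\begin{equation}\label{eq:perm}
W(\by|\bx)\le\frac{K^K}{K!}\prod_{j=1}^K\theta_j\le e^K\prod_{j=1}^K\theta_j.
\end{equation}
Form $\bz$ by sampling $m$ entries of $\bx$ uniformly with replacement.
Then $D_j=d_j(\bz,y_j)$ is Binomial$(m,\theta_j)$.
Since $1/(1+D_j)=\int_0^1u^{D_j}du$,
\[
E\left[\frac{m\theta_j}{1+D_j}\right]=m\theta_j\int_0^1(1-\theta_j+\theta_ju)^m\,du\le\frac{m}{m+1}.
\]
So for some $\bz$, the $K$ numbers $m\theta_j/(1+D_j)$ have average at most $1$.
By the AM--GM inequality, their product is at most $1$.
Inserting this in \eqref{eq:perm}, and adding the nonnegative terms for all other lists $\bz\in\{0,1\}^{mL}$, we obtain
\[
W(\by|\bx)\le e^K\sum_{\bz}\prod_{j=1}^K\frac{1+d_j(\bz,y_j)}{m}.
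\]
The right side does not depend on $\bx$.
Each entry of $\bz$ has exactly one restriction to $S_j$, so $\sum_{y_j}(1+d_j(\bz,y_j))=2^{|S_j|}+m$.
Summing over $\by$ gives
\[
\sum_{\by}\max_{\bx}W(\by|\bx)\le e^K2^{mL}\prod_{j=1}^K\left(1+\frac{2^{|S_j|}}{m}\right).
\]
The lemma follows because $K\le M$, $mL\le M+L$, and the $j$th factor is at most $2L\cdot2^{(|S_j|-\log M)^+}$.\hfill$\square$

\section{Proof of Theorem~\ref{th:all}}\label{app:all}

\emph{Achievability.}
Let $\lambda=\min\{f(1),f(n)/n\}$.
The sequence $f(k)-\lambda k$ is concave for $k\ge1$, and it is nonnegative at $k=1$ and at $k=n$.
It is therefore nonnegative in between, so $\min_{1\le k\le n}f(k)/k=\lambda$.
Thus \eqref{eq:cn} reads $c_n=(\min\{nf(1),f(n)\})^+$, and Theorem~\ref{th:lower} applies.

\emph{Converse.}
Fix an integer $\tau\ge1$, and sort the reads into at most $\tau^2+1$ pools.
For $1\le a\le n\le\tau$, pool $(n,a)$ has one entry for each string with $N_i=n$, namely its $a$th read.
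The last pool has one entry for each string with $N_i>\tau$, namely the list of all its reads.
Shuffle the entries of each pool uniformly, independently across pools.
Give the decoder the shuffled pools and the values $\min(N_i,\tau+1)$ for $i\in[M]$.
It can again reproduce the channel output.

Condition on these values.
The noises of the entries are then independent, and they are identically distributed within each pool.
So the noises, listed in shuffled order, are independent of the permutations.
Condition on this list as well.
Each nonempty pool is now a channel as in Lemma~\ref{lm:count}, acting on a fixed sublist of $\bx$, and the joint law $W$ is the product of these channels.
The maximum of a product of nonnegative factors is at most the product of their maxima, so
\[
\log\sum_{\by}\max_{\bx}W(\by|\bx)\le U_\tau+(\tau^2+1)\Delta.
\]
Here $U_\tau$ is the sum of $(|S|-\log M)^+$ over the surviving sets $S$ of all entries.

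Group the terms of $U_\tau$ by the string they came from.
Each string contributes at most $\tau L$.
By \eqref{eq:lln1} and \eqref{eq:lln2}, $U_\tau/(ML)$ converges in probability to
\[
C_\tau=\sum_{1\le n\le\tau}q_n\,nf(1)^++\sum_{n>\tau}q_nf(n)^+.
\]
As in \eqref{eq:pc} and \eqref{eq:strong}, the error probability tends to $1$ at every rate above $C_\tau$.

If $f(1)\le0$, then $C_\tau\le\Pr(Q>\tau)\to0$ as $\tau\to\infty$, and the formula in the theorem is also $0$.
If $f(1)>0$, then $f(n)-nf(1)$ is concave in $n$, vanishes at $n=1$, and tends to $-\infty$.
It is therefore nonnegative exactly on some interval $\{1,\dots,\tau\}$.
For this $\tau$ we have $C_\tau=\sum_{n\ge1}q_n\min\{nf(1),f(n)\}$, as required.\hfill$\square$

\end{document}
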